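# Power-Law Synaptic Plasticity Keeps Finite Neural Networks Turing Complete under a Small Constant Rate of Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Cabessa showed that a recurrent neural network can simulate any Turing machine by keeping its data in discrete synaptic levels, updated by spike-timing-dependent plasticity (STDP). That construction assumes that nothing ever fails. We show that the assumption can be removed, provided the levels are suitably spaced. We consider finite Boolean networks whose excitatory and inhibitory plastic synapses move along a common infinite ladder of strengths. At every step, any neuron may take a wrong value and any plastic synapse may slip by one level. Faults occur at a small constant rate and may be correlated, and their effects are chosen by an adversary.

If the strengths follow a nonlinear power law, such as $k/(k+1)$, then every recursively enumerable language is recognized by a fixed finite network. With probability arbitrarily close to one, this network simulates a counter machine forever, with polynomial slowdown. The input is given in a repetition code, non-faulty neurons sum their inputs exactly, and unbounded ladders require connections that can override a neuron. Conversely, Boolean networks on evenly spaced or geometric ladders, including Cabessa's ladder, retain only boundedly many bits under worst-case faults and recognize only decidable languages.

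## Introduction

Can a finite network of unreliable neurons carry out a computation of unlimited length? Where would it keep its data? Does the answer depend on its plasticity rule?

Without faults, finite Boolean networks are finite automata [1, 2], and rational-weighted analog networks are Turing complete [3]. The known remedies for faults rely on hardware that grows with the task. This is so for von Neumann's circuits [4], for Gács's cellular automata [5], and for the reliable Turing machine of Çapuni and Gács [6], whose tape is safe away from the head. For a fixed network with static weights, the classical results are negative. Analog noise reduces it to regular languages [7], and Gaussian noise to definite languages [8]. Perturbations bounded by a small constant can be rounded away in an unbounded state space [9], but this offers no protection against a burst of outright failures.

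Cabessa [10] proposed to move the data from the neurons to the synapses, which are thought to switch between discrete states [11]. In his network, a counter of value $k$ is a synapse of strength $1-2^{-k}$, and STDP increments and decrements it. He suggested studying other plasticity rules and storing the input in synapses as well. This paradigm has a feature that seems not to have been exploited. A single failure can erase the state of a neuron, whereas it moves a synapse by only one level.

We prove that this inertia can support universal computation, with no reliable component at all. Our main result, Theorem 1, applies to every *curved* ladder of strengths, a class that contains all nonlinear power laws. It gives a fixed finite network that computes forever while all of its neurons and plastic synapses fail at a small constant rate. The input arrives in a repetition code and is stored in synapses. To our knowledge, no fixed finite network was known to be universal under such faults.

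Theorem 2 shows that inertia alone is not enough. Under worst-case faults, additive and geometric ladders are not universal, and neither are networks in which no neuron receives plastic synapses of both signs (Table 1).

| Strength at level $k$ | Power under a small constant fault rate |
|---|---|
| $k$ | decidable languages only |
| $1-2^{-k}$ | decidable languages only |
| $k/(k+1)$ | Turing complete; $m$ counter steps in time $m^{4/3+o(1)}$ |
| $\log(k+1)$ | Turing complete; time $m^{3/2+o(1)}$ |
| $k^2$ | Turing complete; time $m^{2+o(1)}$ |

**Table 1. Boolean STDP networks under worst-case faults.** The last two rows use overriding connections.

The idea is that, on a curved ladder, a neuron can compare a level $y$ with a superlinear function of another level $z$. Each value of $z$ then corresponds to a wide interval of values of $y$. The network recomputes $z$ from $y$, and pulls $y$ towards a reference value determined by $z$. This creates infinitely many stable states of increasing depth, and the computation moves through them.

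Some ingredients are borrowed. Raising and lowering a level by spike pairs comes from [10], and the two-phase update is Branicky's [12]. The converse is in the spirit of work on perturbed systems [13, 14]. It uses an induction over faces, as in the theory of random walks in an orthant [15].

## Materials and methods

### Recurrent neural networks

A *ladder* is a sequence $0\le\beta_0<\beta_1<\cdots$. A *network* consists of finitely many Boolean cells, including input cells and one output cell. A non-input cell obeys

$$x_i(t+1)=1\iff \sum_j a_{ij}(t)\,x_j(t)+c_i\ge0. \tag{1}$$

A connection is either *static* or *plastic*. A plastic synapse from $j$ to $i$ has a fixed sign and a *level* $k(t)\in\mathbb N$. Its weight is $\pm\beta_{k(t)}$, and

$$k(t+1)=\max\{0,\ k(t)+x_i(t+1)x_j(t)-x_i(t)x_j(t+1)\}. \tag{2}$$

For $\beta_k=1-2^{-k}$, this is the second STDP rule of [10]. A *configuration* consists of all cell values and levels.

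We allow *overriding* static weights $\pm\infty$, with $-\infty$ prevailing, as in the absolute inhibition of [1]. On a bounded ladder, our construction needs only finite weights.

Write $\Delta\beta_k=\beta_{k+1}-\beta_k$. A ladder is *curved with exponent* $r>0$ if one of the following holds:

- **(C1)** $\Delta^2\beta_k=k^{r-1+o(1)}$.
- **(C2)** $\Delta^2\beta_k\to0$, and $\sigma\Delta^4\beta_k=k^{-r-2+o(1)}$ for some sign $\sigma$.

The *power-law ladder* $\beta_k=\int_1^{k+1}s^{a-1}ds$ is curved for every real $a\ne1$. It satisfies (C1) with $r=a-1$ if $a>1$, and (C2) with $r=2-a$ if $a<1$. The case $a=-1$ is $k/(k+1)$.

Every ladder given by a non-affine algebraic function is also curved. Indeed, its Puiseux expansion gives $\beta''\sim ck^{\gamma}$ with $c\ne0$. Then (C1) holds if $\gamma>-1$, and (C2) holds otherwise.

### Faults

The *components* of a network are its cells, including the input cells, and its plastic synapses. A faulty cell takes an arbitrary Boolean value. A faulty synapse changes its level arbitrarily by at most one, within $\mathbb N$.

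Following [6], a random run is *$\varepsilon$-bounded* if, for every finite set $A$ of (component, time) pairs,

$$\Pr[\text{all pairs in }A\text{ are faulty}]\le\varepsilon^{|A|}.$$

This includes independent faults. The values taken at faults may depend on the entire run.

An *encoder* maps a word $w$ to a finite input stream, after which the input is silent. A network *recognizes* $\mathcal L$ with error $\delta$ at rate $\varepsilon$ if the following holds. For every $w$, every $\varepsilon$-bounded run and all sufficiently large $t$, the output at time $t$ equals $1_{\mathcal L}(w)$ with probability at least $1-\delta$.

Our construction uses three input cells, for the letters $0,1,\#$, and the *repetition code*

$$w_1^{D}\,\#^{D}\,w_2^{D^2}\,\#^{D^2}\cdots w_n^{D^n}\,\#^{D^n}.$$

Each maximal repetition is a *block*. The final silence is regarded as a last, infinite block.

### Counter machines

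Let $\mathcal L\subseteq\{0,1\}^*$ be recursively enumerable. Some counter machine accepts the number with binary expansion $1w$ exactly when $w\in\mathcal L$ [2]. We extend it to a machine $\mathcal M$ with an input counter $v$, initially $1$, and two listening states.

- In the first, $\mathcal M$ waits on $\#$. On a bit $b$, it replaces $v$ by $2v+b$ and goes to the second. On silence, it starts the computation on $v$.
- In the second, it waits on bits, and returns to the first on $\#$.

All other states ignore the input. Reading the $i$-th bit takes $\Theta(2^i)$ steps. Instead of halting, $\mathcal M$ goes on making dummy steps, having set an acceptance flag if it accepts.

We insert dummy steps so that no counter changes twice in a row, and we encode the control state by additional $0/1$ counters. A configuration of $\mathcal M$ is then a vector $c$ of counters. Unless $\mathcal M$ waits, it adds to $c$ a vector with entries in $\{-1,0,1\}$, determined by the current letter and by which counters are zero. No entry takes the same nonzero value twice in a row.

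## Results

### Construction

Fix a curved ladder with exponent $r$, and put $\alpha=1/r$. Table 2 lists the parts of the construction.

| Part | Role |
|---|---|
| Ruler | Converts a level into a position that faults can move only slowly |
| Track | Expresses the computation of $\mathcal M$ as a lattice path |
| Control module | Raises, lowers and compares levels; holds no lasting data |
| Storage modules | Hold the levels in several copies |

**Table 2. Parts of the construction.**

**Ruler.** Under (C1), put $F=\Delta\beta$ and $G=\beta$. Under (C2), put $F=-\sigma\Delta^2\beta$ and $G=\sigma\Delta^3\beta$. Extend $G$ to real arguments by linear interpolation. The *position* of a level $y$ is $\xi(y)=G^{-1}(F(y))$.

**Lemma 1.** *For large $y$, the position is well defined, increases to infinity, and satisfies*

$$\xi(y+1)-\xi(y)=\xi(y)^{-\alpha+o(1)}. \tag{3}$$

*For large integers $y,z$ and $0\le j\le8$,*

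$$\xi(y)\ge z+j/8\iff 8F(y)\ge(8-j)G(z)+jG(z+1). \tag{4}$$

*Proof.* Under (C1), summation gives $F(y)=y^{r+o(1)}$ and $G(z)=z^{r+1+o(1)}$. Their increments are $y^{r-1+o(1)}$ and $z^{r+o(1)}$.

Under (C2), summation from infinity gives $F(y)=-y^{-r+o(1)}$ and $G(z)=-z^{-r-1+o(1)}$. Their increments are $y^{-r-1+o(1)}$ and $z^{-r-2+o(1)}$.

In both cases, $F$ and $G$ eventually increase to the same limit, and $y=\xi(y)^{1+\alpha+o(1)}$. Dividing the increment of $F$ by that of $G$ gives (3). Statement (4) follows from the monotonicity of $G$. ∎

Fix $k_0$ such that, from $k_0$ on, (4) holds and the increments (3) lie in $(0,1)$.

**Track.** Represent each counter of $\mathcal M$ as the difference of two integers. An increment adds $(1,0)$ to this pair, a decrement adds $(0,1)$, and no change adds $(1,1)$. Collect the pairs in a vector $A$. One step of $\mathcal M$ then adds to $A$ a $0/1$ vector $E$.

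We take a second vector $A'$ and two further integers $U,U'$. For $P=(A,A',U,U')$, define $\operatorname{next}(P)$ as follows.

- Suppose $U=U'$. If $\mathcal M$ waits, then $P$ is a *rest point*. Otherwise, raise by one the first coordinate of $A'$ that differs from $A+E$. If there is none, raise $U$.
- Suppose $U=U'+1$. Raise by one the first coordinate of $A$ that differs from $A'$. If there is none, raise $U'$.

The current configuration of $\mathcal M$ is given by $A$ in the first case and by $A'$ in the second.

Start with $A=A'$, $U=U'$, and all coordinates in $\{n_0,n_0+1\}$, where $n_0$ will be large. Pass to the next block of the input whenever a rest point is reached. This gives an infinite path $P^0,P^1,\ldots$, the *track*, with three properties.

- **(T1)** Each move raises one coordinate by one, and consecutive moves raise different coordinates.
- **(T2)** The move depends only on the letter and on the order relations ($<,=,>$) between coordinates. We extend the rule to all points so that this remains true.
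- **(T3)** Each step of $\mathcal M$ takes a bounded number of moves. During step $m$, all coordinates lie in $[n/3,2n]$, where $n=n_0+m$.

For (T3), note that every coordinate is raised at most once per step, and at least once in any two consecutive steps.

We now turn the track into a feedback rule on real vectors $\xi$. Let $P$ be $\xi$ rounded to the nearest lattice point, with ties rounded up. Call coordinate $j$ *centred* if $-1/8\le\xi_j-P_j<1/8$. The *target* $\Pi$ is $\operatorname{next}(P)$ if $P$ is not a rest point and all coordinates are centred, except possibly the one raised by this move. Otherwise, $\Pi=P$.

**Control module.** We implement a finite automaton so that it recovers from any pattern of activity. Use one cell $e_{q,u}$ for each state $q$ and each pattern $u$ of the cells that the automaton reads, and order these cells.

The cell $e_{q,u}$ fires when the pattern is $u$ and the first active cell $e_{q',u'}$ describes a transition to $q$. If no such cell is active, a default state is used. This is a threshold function with integer weights. Decreasing powers of two select the first active cell, and larger weights enforce the pattern $u$. After one fault-free step from any configuration, exactly one of these cells is active.

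All plastic synapses end on a single *hub* cell with bias zero, and each has its own presynaptic cell. The automaton reads the input cells and the hub. It drives the presynaptic cells and the output cell. Through weights $+\infty$, $-\infty$ or $0$, it forces the hub to fire, silences it, or leaves it free. On a bounded ladder, a large finite weight serves as $\infty$.

The hub is silenced by default. By (1) and (2), the automaton can perform three operations, separated by silent steps.

- To *raise* a synapse, it fires the presynaptic cell and then the hub.
- To *lower* a synapse, it fires them in the opposite order.
- To *test* a set of synapses, it fires their presynaptic cells and leaves the hub free. The hub fires exactly when the sum of their weights is nonnegative. In that case they have been raised, and the automaton lowers them again.

**Storage modules.** For each coordinate $j$ of the track, the network stores a *fine* value $y_j$ and a *coarse* value $z_j$. The position of this coordinate is $\xi_j=\xi(y_j)$, and the intended relation is $z_j=\lfloor\xi_j\rfloor$.

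Each value is held by a group containing a fixed, sufficiently large number of synapses of each sign. One excitatory member is the *master*, and its level is by definition the stored value.

The levels of any two synapses of opposite signs can be compared. One test decides $\ge$, and a second test, with the inhibitory synapse temporarily raised, decides $>$.

Suppose that all members of each group agree. Then the automaton can evaluate (4), which is an integer combination of strengths at boundedly shifted levels. It raises distinct members by the required shifts, tests them, and lowers them again. In the same way, it can compare $z_i$ with $z_j$ or $z_j+1$.

**Assembling the modules.** The automaton works in *rounds* of a fixed length $R$, counted in its state. A round reads the input letter once, performs the first applicable action below, and ends with silent steps.

1. If a group member differs from its master, move one such member one level towards the master. Inhibitory members are checked first. Once they agree with the master, they serve to check the excitatory ones.
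2. If some $z_j\ne\lfloor\xi_j\rfloor$, move that whole group one level towards $\lfloor\xi_j\rfloor$.
3. Determine $\Pi$. For each $j$, raise the group $y_j$ by one if $\xi_j<\Pi_j$, and lower it by one otherwise. Restore $z_j=\lfloor\xi_j\rfloor$, which takes at most one move. Set the output bit to the acceptance flag of the configuration of $\mathcal M$ described by $P$.

Action 3 can be carried out. By (4), the automaton knows each $\xi_j-z_j$ to the nearest lower eighth. It therefore knows $P_j-z_j$ and the order relations between the $P_j$, which suffice by (T2). A round that performs action 3 is *productive*.

Call a configuration *ready* if exactly one automaton cell is active, its state starts a round, and the hub and presynaptic cells are silent. From any configuration, a ready one is reached within $3R$ fault-free steps.

Define the *defect*

$$Z=\sum_{\text{synapses}}|\text{level}-\text{level of its master}|+\sum_j\bigl|z_j-\lfloor\xi_j\rfloor\bigr|.$$

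Assume that all levels are at least $k_0$. Any step, faulty or not, changes $Z$ by at most a constant. A fault-free round from a ready configuration lowers $Z$ by one if $Z>0$. If $Z=0$, the round is productive and ends with $Z=0$.

The initial configuration is ready, has $Z=0$, and satisfies $|\xi_j-P^0_j|<1/16$ for all $j$.

### Turing completeness

**Theorem 1.** *Let $\beta$ be curved with exponent $r$, and let $\mathcal L$ be recursively enumerable. There are a finite network on $\beta$, with finite weights if $\beta$ is bounded, and constants $\varepsilon_0,C>0$ with the following property.*

*For every $\delta\in(0,1)$, there are an initial configuration and an integer $D$ such that, for every word $w$ given in the repetition code and every $\varepsilon$-bounded run with $\varepsilon\le\varepsilon_0$:*

*(a) With probability at least $1-\delta$, the network follows the whole infinite track. That is, there are times $0=t_0\le t_1\le\cdots$ tending to infinity such that the rounded position is $P^\nu$ or $P^{\nu+1}$ throughout $[t_\nu,t_{\nu+1})$. Step $m$ of $\mathcal M$ is completed by time $T_w+m^{1+1/r+o(1)}$, where $T_w$ is the length of the code.*

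*(b) For all sufficiently large $t$, the output at time $t$ equals $1_{\mathcal L}(w)$ with probability at least $1-\delta-C\varepsilon$.*

The term $C\varepsilon$ cannot be avoided, since the output cell may itself fail.

We partition time greedily. Whenever the network is ready and the next $R$ steps are fault-free, these steps form a round. All other steps are *lost*. A step is *idle* if it does not belong to a productive round. Let $\Phi(s,t)$ be the number of steps in $[s,t)$ at which some component fails.

Lemmas 2 and 3 assume that all levels have stayed at least $k_0$ up to the time considered. The proof of the theorem verifies this.

**Lemma 2.** *There is a constant $C_1\ge1$ such that, if $s$ is $0$ or an endpoint of a productive round, then $[s,t)$ contains at most $C_1\Phi(s,t+R)$ idle steps.*

*Proof.* At time $s$, the network is ready and $Z=0$. Each later lost step lies at most $3R$ steps after, or $R$ steps before, a faulty step in $[s,t+R)$. Each lost step raises $Z$ by at most a constant, and each unproductive round uses up one unit of $Z$. ∎

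Let $N$ be the number of components. Put $\gamma=1/(4RC_1)$ and $\varepsilon_0=4^{-1/\gamma}/N$. A union bound over the faulty steps, and over one component at each of them, gives

$$\Pr[\Phi(s,s+l)\ge j]\le2^l(N\varepsilon)^{j}. \tag{5}$$

For $j\ge\gamma l+b$ with $b\ge0$, this is at most $2^{-l}4^{-b}$. Summing over all intervals, we find that with probability at least $1-\delta$,

$$\Phi(s,t)\le\gamma(t-s)+\log_2\frac{t+2}{\delta}\qquad\text{for all }s\le t. \tag{6}$$

**Lemma 3.** *Assume (6). There is a function $H(t)=O(\log((t+2)/\delta))$ with the following properties.*

*(i) A stretch of idle steps ending at $t$ has length at most $H(t)$.*

*(ii) If every productive round within $[s,t]$ that starts with $y_j<Y$ raises $y_j$, then*

$$y_j(t)\ge\min\Bigl\{Y,\ y_j(s)+\frac{t-s}{2R}\Bigr\}-H(t).$$

*The symmetric statement holds for lowering.*

*Proof.* Apply Lemma 2 and (6) from the start of the idle stretch or productive round that contains $s$. In the first case, subtract the idle steps before $s$. The number $I$ of idle steps in $[s,t)$ then satisfies

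$$I\le\frac{t-s}{4R}+O\Bigl(\log\frac{t+2}{\delta}\Bigr).$$

This gives (i).

For (ii), let $s'$ be the last time in $[s,t]$ with $y_j\ge Y$, or $s'=s$ if there is none. The interval $[s',t]$ consists of rounds that raise $y_j$, of $I'$ idle steps, and of at most $2R$ further steps. A level changes by at most one per step. Hence

$$y_j(t)-y_j(s')\ge\frac{t-s'-I'-2R}{R}-I'-2R.$$

The above bound, applied to $I'$, gives (ii). ∎

*Proof of Theorem 1.* Let $D=\lceil n_0^{\alpha+2}\rceil$, with $n_0$ large in terms of $\delta$. Assume (6); the proof of (a) is then deterministic.

Let $t_0=0$, and let $t_{\nu+1}$ be the first time from $t_\nu$ on at which $\Pi=P^{\nu+2}$. Call $[t_\nu,t_{\nu+1}]$ *stage* $\nu$. Let $i$ be the coordinate raised from $P^\nu$ to $P^{\nu+1}$, and let $n=n_0+m$ be as in (T3). We prove the following claims simultaneously, by considering the first time at which one of them could fail.

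1. During stage $\nu$, we have $|\xi_j-P^\nu_j|<1/4$ for $j\ne i$, and $P^\nu_i-3/8<\xi_i<P^\nu_i+11/8$.
2. The stage ends within $n^{\alpha+o(1)}$ steps, unless $P^{\nu+1}$ is a rest point. In that case, all coordinates become centred at $P^{\nu+1}$ within this time, and the stage ends when the letter changes.
3. The rest point of each finite block is reached, in this sense, before the block ends.
4. All levels are at least $k_0$.

*The margin.* During the two blocks of length $D^l$, we have $t\le4D^l$. Also $l=O(\log n)$, because $\mathcal M$ has already read $l-1$ bits. After the code ends, Claim 2 gives $t\le T_w+n^{1+\alpha+o(1)}$. In all cases, $\log t=O(\log^2n)$.

By (3) and (T3), one level corresponds to a distance $n^{-\alpha+o(1)}$ in position. So, for $n_0$ large,

$$H(t)+1\text{ levels correspond to a distance below }1/16. \tag{7}$$

*Claim 1.* At time $t_\nu$, the coordinates $j\ne i$ are centred at $P^\nu$. Coordinate $i$ is within $1/4$ of $P^\nu_i$, by (T1) and Claim 1 for the preceding stage, or by the initial condition.

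While Claim 1 holds, the rounded position is $P^\nu$ or $P^{\nu+1}$. Until the stage ends, the target is therefore one of these two points. So every productive round moves each $\xi_j$ with $j\ne i$ towards $P^\nu_j$. It also moves $\xi_i$ towards the interval $[P^\nu_i,P^\nu_i+1]$ whenever $\xi_i$ is outside it.

By Lemma 3 and (7), these distances exceed their initial bounds by less than $1/16$. They thus stay below $3/16$ and $5/16$ respectively, and Claim 1 persists.

*Claim 2.* A bounded distance in position corresponds to at most $n^{\alpha+o(1)}$ levels. By Lemma 3 and (7), after $n^{\alpha+o(1)}$ steps all coordinates $j\ne i$ are centred, and they remain so.

From then on, the target is $P^{\nu+1}$ until the stage ends. After $n^{\alpha+o(1)}$ further steps, coordinate $i$ is also centred at $P^{\nu+1}$, and remains so. The target becomes $P^{\nu+2}$ as soon as the letter permits.

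*Claim 3.* By the end of the blocks of length $D^l$, the machine has made $O(2^l)$ steps. The stages of such a block therefore take at most $(n_0+O(2^l))^{1+\alpha+o(1)}$ steps. This is less than $D^l$ for all $l\ge1$, once $n_0$ is large.

*Claim 4.* At time $0$ and at the endpoints of productive rounds, we have $Z=0$. By Claim 1, all levels are then at least $n/3-2$. By Lemma 3(i), at most $H(t)+R$ steps have elapsed since the last such time. All levels thus stay above $k_0$.

This proves (a).

For (b), note that on the event (6), every productive round after some fixed time computes the bit $1_{\mathcal L}(w)$. The output at a large time $t$ is then correct, unless one of the preceding $2R+2$ steps is idle.

Suppose that a given step is the $l$-th step of an idle stretch. By Lemma 2, a specified interval of length $l+R$ then contains at least $\lceil l/C_1\rceil$ faulty steps. By (5), the probability that (6) holds and the given step is idle is at most

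$$\sum_{l\ge1}2^{l+R}(N\varepsilon)^{\lceil l/C_1\rceil}=O(\varepsilon).$$

This proves (b). ∎

**Corollary 1.** *On the ladder $\beta_k=k^2$, with overriding connections allowed, every recursively enumerable language is recognized with error $1/3$ by a finite network in which independent Gaussian noise of fixed, sufficiently small variance is added to every potential at every step.*

*Proof.* All finite potentials in the construction are integers. After adding $1/2$ to every bias, a cell can err only if its noise has absolute value at least $1/2$. The run is thus $\varepsilon$-bounded, with $\varepsilon$ as small as we wish. ∎

### Additive and geometric ladders

**Theorem 2.** *Consider a network for which one of the following holds:*

*(i) the ladder is affine;*

*(ii) the ladder is geometric, that is, $\beta_k=u+v\lambda^k$;*

*(iii) the ladder is arbitrary, but no cell receives plastic synapses of both signs.*

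*For every $\varepsilon>0$, there is a $K^*$ such that, with silent input:*

*(a) Among any $K^*$ configurations, there are two from which suitable $\varepsilon$-bounded runs surely coincide from some fixed time on.*

*(b) If the fault-free run from a configuration with levels at most $n$ keeps the output silent for $K^*(n+1)$ steps, then some $\varepsilon$-bounded run keeps it silent forever.*

*Moreover, any language that the network recognizes with error below $1/2$ at rate $\varepsilon$, under a computable encoder, is decidable.*

From now on, a configuration is written $(q,x)$, where $q$ is the pattern of cells and $x$ is the vector of levels. To *clip* a number at $b$ is to replace it by the nearest point of $[-b,b]$.

**Lemma 4.** *Under (i), (ii) or (iii), there are an integer $b$ and a finite family $\Lambda_0$ of integer linear forms, containing the coordinates, with the following property. The new pattern and the change of levels depend only on $q$, the input, and the values of these forms clipped at $b$.*

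*Proof.* Fix $q$ and a cell. In case (i), its potential is an affine function of a signed sum of levels.

In case (iii), the level vectors for which it fires form an upward-closed or downward-closed subset of $\mathbb N^d$. By Dickson's lemma, membership depends only on clipped levels.

In case (ii), the potential has the form $\sum_{i=0}^dc_i\lambda^{k_i}$ with $k_0=0$. Assume $\lambda<1$; the other case is symmetric. Choose $b_1<\cdots<b_{d+2}$ successively so that every nonzero subsum with exponents in $[0,db_j]$ exceeds $\lambda^{b_{j+1}}\sum|c_i|$ in absolute value.

The sorted exponents have $d$ gaps, so some interval $(b_j,b_{j+1}]$ contains none of these gaps. Cut the exponents into clusters at the gaps larger than $b_{j+1}$. The sign of the potential is that of the first cluster with nonzero sum, or zero if there is none. It is thus determined by clipped differences of levels. ∎

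The idea is now to show that sparse faults make these dynamics invariant under changes of scale.

**Systems.** Add to $x$ a *clock* coordinate, on which no form depends. Write $|\cdot|$ for the maximum norm. A *flat* is the common kernel of a subfamily of $\Lambda_0$. Choose an integer $\rho$ such that every point of a flat is within $\rho$ of an integer point of that flat. Put

$$\pi=2\rho+1,\qquad c_{-1}=0,\qquad c_n=2c_{n-1}+6\pi,\qquad p^*=c_{|\Lambda_0|}.$$

These numbers depend only on $\Lambda_0$. Let $L\ge2p^*$ be an integer, to be fixed at the end, and let $B=b+1+(L+p^*)\max_\ell\|\ell\|_1$.

A *system* with forms $\Lambda\subseteq\Lambda_0$ is a partial map $(q,x)\mapsto(q',x+e)$, where $|e|\le L$ and the clock advances by $L$. It is given by a table indexed by $q$ and by the values of the forms of $\Lambda$, clipped at $B$. The map that performs $L$ fault-free steps of the network is a system.

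A *$p$-step* applies the map and then adds an integer *kick* $g$. The kick satisfies $|g|\le p$, and $\ell(g)=0$ for each $\ell\in\Lambda$ with $|\ell(x)|<B$. A *$p$-path* is a sequence of $p$-steps, and its *duration* is the increase of the clock. We always have $p\le p^*$. Hence a path of duration $s$ has at least $s/(2L)$ steps, and stays within $3s$ of its start.

Freezing one or more forms at $\pm B$ in the table gives a *subsystem*. It has the same paths as the system in the region where these forms have the chosen signs and absolute values at least $B$.

Let $V$ be the common kernel of $\Lambda$, and let $\|x\|=\max_{\ell\in\Lambda}|\ell(x)|$. Paths can be translated by integer vectors of $V$.

**Lemma 5 (steering).** *There is an $\eta_0>0$ with the following property. Consider a $p$-path of duration at least $s$, and an integer vector $v$ with $|v|\le\eta_0s$. Suppose that each form either vanishes on $v$ or has absolute value at least $s$ at the start. Then there is a $(p+\pi)$-path with the start shifted by $v$ and the same end. The same holds with start and end exchanged.*

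*Proof.* Let $l=|v|$, which we may assume to be at least $1$. For $0\le t\le l$, shift the $t$-th point by an integer approximation of $(1-t/l)v$, taken in the flat of the forms that vanish on $v$. These forms are unchanged. For small $\eta_0$, the other forms keep their signs and stay at least $B$ in absolute value during these steps. The additional kicks are therefore allowed, and have size at most $\pi$. ∎

A *ray* is a pair $(c,u)$ consisting of a configuration and a real vector. Its *points at scale $s$* are the configurations $c+v$, where $v$ is an integer vector, $|v-su|\le\rho$, and every form of $\Lambda$ that vanishes on $u$ vanishes on $v$.

**Lemma 6.** *Consider a system with at most $n$ forms, and let $p+c_n\le p^*$.*

*(A) There is a $K'$ such that every $p$-path of duration $s$ on which $\|x\|\le s/K'$ can be replaced by a $(p+c_n)$-path with the same ends that visits a point with $\|x\|\le K'$.*

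*(B) Let $(c,u)$ and $(c',u')$ be rays, where $u'-u$ has a positive clock coordinate. Suppose that $p$-paths lead from the first to the second at arbitrarily large scales. Then, at every sufficiently large scale, a $(p+c_n)$-path leads from any point of the first to any point of the second.*

*Proof.* We use induction on $n$. If there are no forms, then (A) is trivial, every configuration lies in the core defined below, and Step 6 proves (B) without using Steps 1–4.

*Step 1: clean points.* Fix $\kappa>0$ so small that, on any path of duration at most $10\kappa\|x\|$ from $x$, each form changes by less than $\|x\|/4$. Let $K_0$ be a constant that serves in (A) for all subsystems. Call $x$ *clean* if each form has absolute value either at most $K_0$ or at least $\mu\|x\|$.

We claim that, for a suitable $\mu>0$, every $p$-path of duration at least $\kappa\|x\|/8$ from a point $x$ of large norm can be rerouted through a clean point. The new path has the same ends and is a $(p+c_{n-1})$-path.

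Put $s=\|x\|$ and $\mu_1=1$, and freeze a form that attains the norm. Suppose that the frozen forms are at least $\mu_is$ in absolute value at the current point. Follow the path for a duration of about $\theta\mu_is$. Here $\theta$ is a small constant, chosen so that the frozen forms remain at least $\mu_is/2$ on any path this short, and so that $n$ such durations fit in the path.

Put $\mu_{i+1}=\theta\mu_i/(2K_0)$. If all other forms stay below $\mu_{i+1}s$ in absolute value, apply (A) in the subsystem to obtain a clean point. Otherwise, move to a point where one of them reaches $\mu_{i+1}s$, freeze it, and repeat. At most $n$ repetitions occur, which proves the claim.

We may take $\kappa$ smaller at the outset, and we may afterwards decrease $\mu$ and increase $K_0$.

*Step 2: stations.* Let $\eta>0$ be small compared with all the preceding constants, and put $s_j=(1+\eta)^j$. In the expressions $O(\eta s)$ and $\Theta(s)$, the implied constants do not depend on $\eta$. Choose a complement $W$ of $V$ on which the clock vanishes. The *drift* of a path is the $V$-component of its displacement.

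A clean configuration of large norm has the form $c+v$, where $c$ belongs to a finite list and $v$ lies in the flat of the small forms. The normalized $W$-component $u$ of $v$ ranges over a compact subset of this flat, on which the other forms are at least $\mu/2$ in absolute value. Take finite $\eta$-nets of these compact sets.

This gives finitely many *types* $T=(c,u)$. The *station* $T[j]$, of *index* $j$, is a chosen point of the ray $T$ at scale $s_j$, taken modulo integer vectors of $V$. Every clean configuration of large norm differs from a station by a vector of size $O(\eta\|x\|)$ in its flat.

Consider a $p$-path of duration at least $\kappa\|x\|$ on which the norm is large. Cut it into pieces, each of duration about $\kappa$ times the norm at its start, and join the remainder to the last piece. Reroute the middle third of each piece through a clean point. Then steer the two adjoining segments onto a station.

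The result is a $(p+c_{n-1}+2\pi)$-path with the same ends, the *skeleton*. It consists of *links* between stations, together with an initial and a final segment. Each of these has duration $\Theta(\|x\|)$. If an end of the path is clean, we may also steer it onto a station, so that its segment becomes a link.

*Step 3: links can be rescaled.* Label a link from $T[j]$ to $T'[j+k]$ by $(T,T',k,w)$. Here $w$ belongs to a fixed finite net, and the drift is $s_jw+O(\eta s_j)$. There are finitely many labels. Consider one that occurs, among all skeletons, at infinitely many indices. We claim:

> **(S)** For all large $j$ and each $k'\in\{k-1,k,k+1\}$, a $(p+2c_{n-1}+4\pi)$-path leads from $T[j]$ to $T'[j+k']$, with drift $s_jw+O(\eta s_j)$.

Write $T=(c,u)$ and $T'=(c',u')$. After translating an occurrence and steering its end, we obtain a path between the rays $(c,u)$ and $(c',(1+\eta)^ku'+w)$ at scale $s_j$. By the choice of $\kappa$, a form with $|\ell(u)|=1$ stays large on every path of this duration. Freeze it and apply (B) in the subsystem. Steering the end once more proves (S).

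Choose $j_0$ such that (S) holds from $j_0$ on for all these labels, and such that no other label occurs from $j_0$ on. Then choose $K$ so large that skeletons of paths in the region $\|x\|\ge K/2$ have all indices at least $j_0$, and stations of index $j_0$ have norm at most $K$. The *core* is the set $\|x\|\le K$. It contains a finite number $h$ of configurations modulo $V$.

*Step 4: circuits.* A *circuit of rise $J$* is a sequence of consecutive links from $T[j]$ to $T[j+J]$.

If $J\ge0$, then by (S) the circuit can be reproduced at every higher index, with rise $J$ or $J+1$. Repetition therefore leads from $T[j]$ to $T[j+m]$ for every large $m$. The durations form a geometric sum, so the total is $O(s_{j+m})$. Symmetrically, if a circuit with $J\le0$ ends at $T[j]$, then $T[j]$ can be reached from $T[j+m]$ for every large $m$, in duration $O(s_{j+m})$.

Suppose that a sequence of links contains no circuit with $J\ge0$. Then the indices of each type strictly decrease. All indices exceed the first by at most a constant, and the total duration is at most a constant times the initial norm. Hence there is a $K_1$ with the following property.

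> **(R)** A skeleton that starts at $x$ and lasts longer than $K_1\|x\|$ contains a circuit with $J\ge0$ within its first $K_1\|x\|$ units of duration. The symmetric statement holds at its end, with $J\le0$.

*Step 5: proof of (A).* Take $K'\ge K$ large. We may assume that the path avoids the core, and we pass to its skeleton. All its stations satisfy $s_j\le2s/K'$. A sequence of links without a repeated station therefore lasts $O(s/K')$. So there is a circuit of rise $0$ and duration $O(s/K')$.

Using (S), insert copies of this circuit with rise $-1$, until it can be traversed through a station of index $j_0$, which lies in the core. Then return by copies with rise $+1$. This adds a drift of size $O(s/K')$, which Lemma 5 removes when $K'$ is large.

*Step 6: proof of (B).* Choose the constants so that each of the two rays either lies in the core or has clean points at large scales. Also choose $\kappa$ small compared with the clock coordinate of $u'-u$ divided by $1+\|u\|$. Fix one of the given paths, at a large scale $s$.

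Call a path between two core configurations that are equal modulo $V$ a *cycle*. Call a path without interior core points a *passage*. By repeatedly jumping to the last visit of the current core configuration, we decompose the path into at most $h$ cycles and $h+1$ passages.

Let $m$ be large and $\lambda=(1+\eta)^m$. Modify the pieces as follows.

- Repeat each cycle $\lfloor\lambda\rfloor$ times.
- Keep each passage whose duration is below a suitable constant, independent of $s$. Both ends of such a passage are in the core.
- Replace each other passage by its skeleton, and raise all indices by $m$, using (S). If it starts in the core, keep its beginning up to the circuit given by (R), and climb $m$ indices by Step 4. If it ends in the core, do the symmetric thing.

The new drift differs from $\lambda$ times the old one by three errors. The links contribute $O(\eta\lambda s)$, and rounding the numbers of cycles contributes $O(s)$. The remaining parts contribute $O(\lambda)$, with a constant independent of $s$. Taking first $s$ and then $m$ large makes the total $O(\eta\lambda s)$.

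Given a large scale $s'$, choose $m$ with $\lambda s\le s'<(1+\eta)\lambda s$. After a translation, the ends of the new path differ from the prescribed points by vectors of size $O(\eta s')$ in their flats. Steering both ends gives a $(p+2c_{n-1}+6\pi)$-path, as required. ∎

*Proof of Theorem 2.* Apply Steps 1–4, with $p=0$, to the system given by the network. Here $V$ is the clock axis, which we now ignore.

For (a), every infinite fault-free path either visits the core or contains, in the skeleton of a prefix, a circuit with $J\ge0$. In the latter case, $p^*$-paths lead from its start to $T[j]$ for some type $T$ and all large $j$. If $K^*$ exceeds $h$ plus the number of types, then two of the given configurations have $p^*$-paths to a common configuration.

For (b), leave the system undefined whenever the output fires during the $L$ steps. Decompose the fault-free path as in Step 6. For $K^*$ large, it contains either a cycle or a passage to which (R) applies. Repeating the cycle, or the circuit given by (R), yields an infinite $p^*$-path.

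It remains to realize $p^*$-paths by faults. In each group of $L$ steps, choose one position uniformly and independently. Insert there a burst of $p^*$ faulty steps, during which the cells keep their values and the levels move by the kick. By the choice of $B$, the kick alters no form clipped at $b$ and makes no level negative. The outcome is therefore the prescribed $p^*$-step, wherever the burst falls.

A burst involves at most $Np^*$ (component, time) pairs, where $N$ is the number of components. It covers a given time with probability at most $p^*/L$. The run is thus $\varepsilon$-bounded if we fix $L\ge p^*\varepsilon^{-Np^*}$. In (a), finitely many one-step pauses, placed at random in the same way, let the later run catch up with the earlier one.

Finally, suppose that the network recognizes $\mathcal L$. By Lemma 4, the configuration reached by reading the code of $w$ without faults is computable from $w$. Call two words *linked* if $p^*$-paths from their configurations meet. This relation is recursively enumerable, and linked words have the same membership in $\mathcal L$.

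By the proof of (a), a maximal family of pairwise unlinked words is finite. Every word is linked to one of its members, and searching for such a link decides $\mathcal L$. ∎

Call a ladder *reliably Turing complete* if every recursively enumerable language is recognized with error $1/3$, at some positive fault rate, by a network on that ladder with a computable encoder. Theorems 1 and 2 give the following classification.

**Corollary 2.** *A power-law ladder, or a ladder given by an algebraic function, is reliably Turing complete if and only if it is not affine. No geometric ladder is reliably Turing complete.*

## Discussion

Without faults, the spacing of the strengths hardly matters, since a level is just a counter. With faults, it decides whether the network is universal. On a curved ladder, synapses protect the computation although no neuron can be trusted to hold even the control state. On additive and geometric ladders, this is impossible.

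The proof of Theorem 2 uses only the conclusion of Lemma 4. It therefore also applies to the faulty counter machines discussed by Çapuni and Gács [6]. They observed that such machines can remember a fixed number of bits forever. Theorem 2(a) shows that no such machine can remember unboundedly many.

Theorem 1 rests on several idealizations. Levels are unbounded, as in [10], and all plastic synapses share one ladder. A synaptic fault moves a level by one rung at most, which is why Corollary 1 does not conflict with [7, 8]. On a bounded ladder, the non-faulty hub must resolve differences that shrink polynomially with time, whereas on the ladder $k^2$ a constant margin suffices. We have not optimized $\varepsilon_0$. The exponential length of the input code cannot be avoided for general languages, because only polynomially many configurations are reachable in $t$ steps.

Theorem 2 is a worst-case statement. Its faults are correlated in time, and it says nothing about one fixed independent noise law. Nor does it cover the analog neurons used in [10].

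Power-law weight dependence is familiar from models of STDP [16, 17]. In those models, however, depression does not exactly undo potentiation, as it does in (2). It would be valuable to know whether reliable universality survives this asymmetry, or a mismatch between the ladders of different synapses. Ladders between the power laws and the geometric ones, such as $1-e^{-\sqrt k}$, also remain to be classified.
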